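# CORE Without the Variance Lemma: A Short Proof by Conditioning on the Message

Claude

*Autonomous unpublished manuscript*

## Abstract

Common Random Reconstruction (CORE), due to Yue et al., compresses a gradient into its inner products with $m$ shared Gaussian vectors. Their main theorem shows that gradient descent with this compressor converges linearly, with a communication cost governed by the trace of a matrix dominating the Hessian. We give a simpler proof. Conditioned on the transmitted numbers, a CORE step is an exact gradient step followed by centered Gaussian noise, and each part is bounded by a single inequality. No matrix fourth moment, diagonalization or variance lemma is needed, and the constant in the rate improves from $3/16$ to $1/4$. Changing one inequality gives the non-convex guarantee as well, without Lipschitz Hessians or any dependence on the dimension.

## 1 Introduction

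Training a model on $n$ machines usually means solving

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only machine $i$ can evaluate $f_i$. Exchanging exact gradients costs $d$ numbers per machine in every round. Yue et al. [1] reduce this to $m$ numbers with CORE. Their main theorem [1, Theorem 4.2], from which their gradient descent bound for linear models follows, concerns a $\mu$-strongly convex $f$ with $\nabla^2f\preceq A$. It shows that each machine needs to send only $\tilde{\mathcal O}(\operatorname{tr}(A)/\mu)$ numbers in total.

The **obstacle** in the analysis is that the reconstructed gradient is quadratic in the Gaussian vectors. A Taylor expansion at the current iterate therefore produces a quartic expression, which is evaluated through the identity

$$\mathbb E[\xi\xi^\top A\,\xi\xi^\top]=\operatorname{tr}(A)\,I+2A,\qquad \xi\sim N(0,I).\tag{2}$$

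In [1] this identity is proved by diagonalizing $A$ and then converted into a variance bound in the $A$-norm. Their non-convex theorem also needs a third-order expansion and the sixth moment of the reconstruction.

In this paper we condition on the transmitted numbers first. The reconstruction is then *affine* in the remaining randomness, so these calculations never arise.

### 1.1 Related Work

**Analyses with a dominating matrix.** Descent along Gaussian directions was analyzed by Nesterov and Spokoiny [2]. Rates depending on a trace appear in Yue, Yang, Fang and Lin [3] and in Malladi et al. [4]. Omiya, Poirion and Takeda [5, 6] treat general sketches through a bound on the analogue of (2). The shortest argument we know in this line inserts (2) directly into the quadratic upper model, as Peng, Tang and Jia [7] do for one direction. It still rests on the matrix fourth moment. For larger $m$ it also does not cover all the hypotheses of the main theorem (Remark 4.3).

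**Analyses with pointwise curvature bounds.** Akiyama [8] obtains dimension-free rates for the two-point method when the trace norm of the Hessian is bounded. The proof uses Gaussian integration by parts, the Poincaré inequality, a Bochner identity, and a symmetrization that splits a Gaussian vector along a fixed direction. Peng et al. [7] handle the stochastic three-point method when the positive Hessian eigenvalues have bounded sum. Dimension-free rates without Lipschitz Hessians are thus already known for related methods. Those methods use only function values, an additional difficulty that we do not address.

**Gaussian tools.** Our tools are classical. Lemma 3.1 is the standard description of a Wishart matrix applied to a vector, which underlies the Bartlett decomposition [9, 10]. Gaussian integration by parts is Stein's identity [11]. Bounding a gradient step and a noise step separately is familiar from the analysis of Langevin algorithms [12]. Our contribution is to use these facts in place of the moment calculations for CORE.

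### 1.2 Contributions

- **(A)** We prove [1, Theorem 4.2] with the same algorithm, step size and hypotheses, and a better constant. The complete proof is Appendices B and C.
- **(B)** The same argument gives the descent bound of [1, Theorem 5.2] without its Hessian-Lipschitz assumption. It also handles step sizes computed from the message.

Table 1 compares the ingredients. We do not reprove the accelerated bound in the appendix of [1], because it is false as stated. Appendix A gives a two-dimensional counterexample.

**Table 1.** Ingredients of the proofs. Here $Z\sim N(0,1)$.

| Analysis | Curvature hypothesis besides smoothness | Gaussian input |
|---|---|---|
| [1, Theorem 4.2] | $\nabla^2f\preceq A$; the proof also uses $A\preceq LI$ | identity (2), then a variance lemma |
| Two-point method in [7] | $\nabla^2f\preceq A\preceq LI$ | identity (2) |
| **Theorem 4.1 here** | $\nabla^2f\preceq A$ | independence of orthogonal components, $\mathbb EZ^4=3$ |
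| [1, Theorem 5.2] | bounded trace, Lipschitz Hessian | variance lemma, sixth moment of the reconstruction |
| Two-point method in [8] | bounded trace norm | Poincaré inequality, Bochner identity, symmetrization |
| **Theorem 5.1 here** | bounded trace | as for Theorem 4.1, plus integration by parts |

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $f^*=\inf f$, assumed finite, and $\Delta=f(x^0)-f^*$. The symbol $\mathbb E_k$ denotes expectation given the history up to $x^k$. Communication cost counts the real numbers sent by each machine.

## 2 Preliminary

As in [1], all objectives are in $\mathcal C^2$. Each condition below is listed with the consequence that we use.

**Assumption 2.1 ($L$-smoothness).** The gradient of $f$ is $L$-Lipschitz. Hence $\|\nabla^2f\|\le L$, and

$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2.\tag{3}$$

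**Assumption 2.2 ($A$-Hessian domination).** A symmetric matrix $A$ satisfies $\nabla^2f(x)\preceq A$ for all $x$. By Taylor's theorem,

$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12v^\top Av.\tag{4}$$

**Assumption 2.3 ($\mu$-strong convexity).** For some $\mu>0$ and all $x,v$, we have $f(x+v)\ge f(x)+\langle\nabla f(x),v\rangle+\frac\mu2\|v\|^2$. Minimizing both sides over $v$ gives

$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*).\tag{5}$$

## 3 Conditioning on the Message: Core Idea

In one round of CORE, the machines draw fresh common vectors $\xi_1,\dots,\xi_m$, independently from $N(0,I_d)$. Machine $i$ sends the numbers $\langle\nabla f_i(x),\xi_j\rangle$, and the server returns their averages over $i$. With $g=\nabla f(x)$, every machine then holds the *message* $p\in\mathbb R^m$ and the *reconstruction* $\tilde g$:

$$p_j=\langle g,\xi_j\rangle,\qquad \tilde g=\frac1m\sum_{j=1}^m p_j\,\xi_j.\tag{6}$$

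This is the estimator defined in [1, Section 4]. The pseudocode there omits the averaging factor $1/n$.

The message determines the component of each $\xi_j$ along $g$ and reveals nothing about the rest. This gives the only probabilistic fact needed for the main theorem.

**Lemma 3.1.** *For $g\neq0$, put*

$$s=\frac{\|p\|^2}{m\|g\|^2},\qquad P=I-\frac{gg^\top}{\|g\|^2}.$$

*Then $\mathbb Es=1$, $\mathbb Es^2\le3$, and $\tilde g=sg+w$, where, conditionally on $p$,*

$$w\sim N\Big(0,\ \frac{s\|g\|^2}{m}P\Big).$$

**Remark 3.2.** The update $x-h\tilde g$ is therefore made of two moves,

$$x\ \longrightarrow\ y=x-hs\,g\ \longrightarrow\ y-hw.$$

Given the message, the first is ordinary gradient descent with step size $hs$, and it involves only $L$. The second adds centered noise at a fixed point, and its cost is a trace. The matrix $A$ never meets a fourth moment.

## 4 CORE on Linear Models

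CORE-GD iterates $x^{k+1}=x^k-h\tilde g^k$, where $\tilde g^k$ is the reconstruction (6) at $x^k$.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, let $1\le m\le\operatorname{tr}(A)/L$, and set $h=m/(4\operatorname{tr}(A))$. Then, for every $k\ge0$,*

$$\mathbb E_kf(x^{k+1})-f^*\le\Big(1-\frac{m\mu}{4\operatorname{tr}(A)}\Big)\big(f(x^k)-f^*\big).$$

Since $1/4>3/16$, this contains [1, Theorem 4.2], whose factor is $1-3m\mu/(16\operatorname{tr}(A))$. In units of $h\|g\|^2$, the first move gains at least $5/8$ on average and the second loses at most $1/8$. What remains is the usual decrease $\frac h2\|g\|^2$ of gradient descent.

**Remark 4.2.** Reaching expected error $\epsilon\le\Delta/2$ costs $\mathcal O\big(\frac{\operatorname{tr}(A)}\mu\log\frac\Delta\epsilon\big)$ numbers. With $m=\lfloor\operatorname{tr}(A)/L\rfloor$, it takes $\mathcal O\big(\frac L\mu\log\frac\Delta\epsilon\big)$ rounds, as for uncompressed gradient descent.

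**Remark 4.3.** The proof in [1] uses $g^\top Ag\le L\|g\|^2$, which the hypotheses of the theorem do not imply. Without that bound, applying (4) once to the whole step is not enough. Take $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, with $L=1$, $A=\operatorname{diag}(9,1)$, $m=10$ and $x=(1,0)$. The expected change in the upper model is then at least $-\frac14+\frac9{32}>0$. Our proof covers such cases because it applies (4) only to the noise.

For linear models, the theorem gives the bound of [1, Corollary 4.8].

**Corollary 4.4.** *Let $f(x)=\frac1M\sum_{i=1}^M\sigma_i(b_i^\top x)+\frac\alpha2\|x\|^2$, where $\alpha>0$, $0\le\sigma_i''\le L_0$ and $\|b_i\|^2\le R$. Then CORE-GD reaches expected error $\epsilon\le\Delta/2$ with communication cost $\mathcal O\big((d+L_0R/\alpha)\log\frac\Delta\epsilon\big)$.*

## 5 CORE-GD for Non-convex Optimization

We now drop convexity and the dominating matrix. Besides smoothness, we assume only that $\operatorname{tr}\nabla^2f(x)\le r_1$ for all $x$. This is a bound on the signed trace.

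Algorithm 3 of [1] forms the trial point $x^k-h_k\tilde g^k$, and takes $x^{k+1}$ to be whichever of this point and $x^k$ has the smaller value. Its two step rules have the following form, with a constant $0<\bar h\le m/(16r_1)$.

- **Option I.** Set $h_k=\min\{\bar h,\rho(p^k)^{-1/2}\}$, where $p^k$ is the current message, $\rho$ is a seminorm on $\mathbb R^m$, and $0^{-1/2}=\infty$. Here $m\ge2$.
- **Option II.** Set $h_k=\bar h$.

Option I as printed in [1] takes the inverse square root of a multiple of $\frac1m\sum_jp_j$, which is negative half of the time. Allowing any seminorm covers the natural repairs, namely any multiple of the absolute mean, the mean absolute value or the root mean square. The requirement $m>\log(N/\delta)$ in [1], for $N$ rounds and failure probability $\delta$, implies $m\ge2$ whenever $N\ge3$.

**Theorem 5.1.** *Let $f$ be $L$-smooth with $\operatorname{tr}\nabla^2f\le r_1$, and let $1\le m\le r_1/L$. Under either option, with or without the comparison of function values,*

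$$\mathbb Ef(x^k)\le f(x^0)-\sum_{i=0}^{k-1}\mathbb E\Big[\frac{h_i}2\|\nabla f(x^i)\|^2\Big].$$

This is the inequality of [1, Theorem 5.2], with no exceptional event in Option I. The sum is printed there over $1\le i\le k$, but the telescoping in that proof gives the range above.

**Remark 5.2.** The step sizes in [1] carry a second cap, proportional to $d^{-3/4}$, to control a cubic remainder. Our proof has no such remainder, so we may take $h_k=m/(16r_1)$. Then

$$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla f(x^k)\|^2\le\frac{32\,r_1\Delta}{mN}.$$

A uniformly chosen iterate thus has expected squared gradient norm at most $\epsilon^2$ once $mN\ge32r_1\Delta/\epsilon^2$. The $d^{3/4}$ terms in the communication bounds of [1] disappear.

## 6 Conclusion

Given its message, a CORE step is gradient descent followed by Gaussian noise. Treating the two moves separately proves the main theorem of [1] from two Taylor inequalities and two scalar moments. The non-convex case differs only in how the cost of the noise is bounded.

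## A Acceleration of CORE-GD

Nothing above depends on this appendix. Let $f(x)=\frac12x^\top Ax$, where $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d=\mu>0$. The method CORE-AGD of [1] starts from $x^{-1}=x^0$ and iterates

$$y^k=x^k+(1-\beta)(x^k-x^{k-1}),\qquad x^{k+1}=y^k-h\tilde g^k.$$

Here $\tilde g^k$ is the reconstruction at $y^k$, $h=m^2/(14400\sum_i\sqrt{\lambda_i})^2$ and $\beta=\sqrt{h\mu}$. Theorem A.1 of [1] asserts that $\mathbb Ef(x^k)$ decays geometrically. This can fail.

**Proposition A.1.** *Let $A=\operatorname{diag}(1,\mu)$, $m=1$ and $x^0=(1,0)$. For every sufficiently small $\mu>0$, CORE-AGD satisfies $\sum_k\mathbb Ef(x^k)=\infty$.*

The final summation in the proof in [1] needs $1-a_\lambda$ to be at least of order $\sqrt{h\lambda}$, where $a_\lambda=\sqrt{(1-\beta)(1-h\lambda)}$. In fact $1-a_\lambda\le\beta+h\lambda$, which can be much smaller. The proposition concerns this algorithm with these parameters, and leaves open whether another method attains the claimed complexity. Its proof uses a standard summation argument for mean-square stability; see [13, 14] for related analyses of momentum.

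## B Deferred Proofs in Section 3

*Proof of Lemma 3.1.* Substituting $\xi_j=p_j\,g/\|g\|^2+P\xi_j$ into (6) gives

$$\tilde g=sg+w,\qquad w=\frac1m\sum_{j=1}^mp_j\,P\xi_j.$$

The variables $p_j$ and $P\xi_j$ are jointly Gaussian with cross-covariance $Pg=0$, so they are independent. Given $p$, the vector $w$ is thus a fixed linear combination of independent $N(0,P)$ vectors. It is centered Gaussian with covariance $\|p\|^2P/m^2=s\|g\|^2P/m$.

Finally, $s$ is the average of the squares of the standard normal variables $Z_j=p_j/\|g\|$. Hence $\mathbb Es=1$, and convexity of the square gives $\mathbb Es^2\le\mathbb EZ_1^4=3$. ∎

## C Deferred Proofs in Section 4

*Proof of Theorem 4.1.* Fix the history, and write $x=x^k$ and $g=\nabla f(x)$. If $g=0$, then $x^{k+1}=x$ is the minimizer. Otherwise put $y=x-hsg$, so that $x^{k+1}=y-hw$. By (3),

$$f(y)\le f(x)-h\Big(s-\frac{hL}2s^2\Big)\|g\|^2.\tag{7}$$

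Given $p$, the point $y$ is fixed and $w$ is centered. The linear term in (4) at $y$ therefore averages to zero, and

$$\mathbb E[f(y-hw)\mid p]\le f(y)+\frac{h^2s\|g\|^2}{2m}\operatorname{tr}(AP)\le f(y)+\frac{hs}8\|g\|^2.\tag{8}$$

Here $\operatorname{tr}(AP)=\operatorname{tr}(A)-g^\top Ag/\|g\|^2\le\operatorname{tr}(A)$, because $A\succeq\nabla^2f\succeq0$.

Combine (7) and (8) and average over $p$. Since $\mathbb Es=1$, $\mathbb Es^2\le3$ and $hL\le\frac14$,

$$\mathbb E_kf(x^{k+1})\le f(x)-h\Big(1-\frac38-\frac18\Big)\|g\|^2=f(x)-\frac h2\|g\|^2.$$

By (5), the right side is at most $f(x)-h\mu\,(f(x)-f^*)$. ∎

*Proof of Corollary 4.4.* The matrix $A=\alpha I+\frac{L_0}M\sum_ib_ib_i^\top$ satisfies $\alpha I\preceq\nabla^2f\preceq A$ and $\operatorname{tr}(A)\le d\alpha+L_0R$. Iterate Theorem 4.1 with $\mu=\alpha$ and $L=\|A\|$. ∎

## D Deferred Proofs in Section 5

*Proof of Theorem 5.1.* The Hessian is bounded, so $\nabla f$ grows at most linearly and $f$ at most quadratically. By induction the iterates have finite second moments. The same growth bounds justify differentiating under the expectation below.

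Fix the history and keep the notation of Appendix C, with $h=h_k$. It suffices to show

$$\mathbb E_kf(x^{k+1})\le f(x)-\tfrac12\,\mathbb E_k[h]\,\|g\|^2,\tag{9}$$

and then take expectations and sum over $k$. The case $g=0$ is trivial. For $g\ne0$, inequality (7) still holds, so only (8) needs a replacement.

At every point, $\operatorname{tr}(P\nabla^2f)\le r_1+L\le2r_1$. Let $z\sim N(0,P)$ and $t\ge0$. Applying $\mathbb E[Z\phi(Z)]=\mathbb E\phi'(Z)$ in each coordinate of an orthonormal basis of $g^\perp$ gives, for fixed $y$,

$$\frac d{dt}\mathbb Ef(y+tz)=\mathbb E\langle\nabla f(y+tz),z\rangle=t\,\mathbb E\operatorname{tr}\big(P\nabla^2f(y+tz)\big)\le2r_1t.$$

Hence $\mathbb Ef(y+tz)\le f(y)+r_1t^2$.

Given $p$, both $h$ and $y$ are fixed, and $-hw$ has the law of $tz$ with $t^2=h^2s\|g\|^2/m$. Also $f(x^{k+1})\le f(y-hw)$ and $hL\le hr_1/m\le\frac1{16}$. Together with (7), these give

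$$\mathbb E[f(x^{k+1})\mid p]\le f(x)-h\Big(\frac{15}{16}s-\frac1{32}s^2\Big)\|g\|^2.\tag{10}$$

*Option II.* The step $h$ is constant, and the bracket in (10) has mean at least $\frac{15}{16}-\frac3{32}>\frac12$. This proves (9).

*Option I.* Since $p\sim N(0,\|g\|^2I_m)$, its direction is independent of $s$. Condition on that direction. Then $h=\min\{\bar h,cs^{-1/4}\}$ for some $c\in(0,\infty]$, so $-h/4\le s\,h'(s)\le0$ almost everywhere.

The density of $s$ is proportional to $s^{m/2-1}e^{-ms/2}$. Integration by parts therefore gives, for Lipschitz $\phi$ on $[0,\infty)$,

$$\mathbb E[s\phi(s)]=\mathbb E\phi(s)+\tfrac2m\,\mathbb E[s\phi'(s)].$$

Since $m\ge2$, the choices $\phi=h$ and $\phi=sh$ yield $\mathbb E[hs]\ge\frac34\mathbb Eh$ and $\mathbb E[hs^2]\le2\,\mathbb E[hs]$. Consequently

$$\mathbb E\Big[h\Big(\frac{15}{16}s-\frac1{32}s^2\Big)\Big]\ge\frac78\,\mathbb E[hs]\ge\frac{21}{32}\,\mathbb Eh.$$

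Averaging over the direction and using (10) proves (9). ∎

## E Deferred Proofs in Appendix A

*Proof of Proposition A.1.* Let $x_k$ be the first coordinate of $x^k$, write $y^k=(y_k,y_k')$, and let $(Z_1,Z_2)$ be the Gaussian vector of round $k$. Then

$$x_{k+1}=(1-h)y_k-he_k,\qquad e_k=(Z_1^2-1)\,y_k+\mu Z_1Z_2\,y_k'.$$

The $e_k$ are square-integrable martingale differences with $\mathbb Ee_k^2\ge2\,\mathbb Ey_k^2$.

Define the response to a unit impulse by $u_0=0$, $u_1=1$ and, for $j\ge1$,

$$c_j=u_j+(1-\beta)(u_j-u_{j-1}),\qquad u_{j+1}=(1-h)c_j.$$

By linearity, $y_k=\mathbb Ey_k-h\sum_{j<k}c_{k-j}e_j$. Square this, use the orthogonality of the $e_j$, and sum over $k$. As $y_0=1$, the quantity $S=\sum_k\mathbb Ey_k^2$ satisfies

$$S\ge1+KS,\qquad K=2h^2\sum_{j\ge1}c_j^2.$$

Thus $S=\infty$ whenever $K\ge1$.

We evaluate $K$ at $\mu=0$, where $\beta=0$ and $h=14400^{-2}$. With $v_j=u_j-u_{j-1}$, we have $c_j=u_j+v_j$ and $v_{j+1}=v_j-hc_j$. Expanding shows that $V_j=(2-h)v_j^2+2hu_jc_j$ satisfies

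$$V_j-V_{j+1}=h^2(4-3h)\,c_j^2,\qquad V_1=2+3h.$$

Both characteristic roots of $u_{j+1}=(1-h)(2u_j-u_{j-1})$ have modulus $\sqrt{1-h}<1$, so $V_j\to0$. Telescoping gives

$$K=\frac{4+6h}{4-3h}>1.$$

Some finite partial sum of $K$ therefore exceeds $1$ at $\mu=0$. That partial sum is continuous in $\mu\ge0$, so $K>1$ and $S=\infty$ for all sufficiently small $\mu>0$. Finally,

$$y_k^2\le8x_k^2+2x_{k-1}^2\le16f(x^k)+4f(x^{k-1}),$$

and hence $\sum_k\mathbb Ef(x^k)=\infty$. ∎
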